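# Optimal energy-performance tradeoffs, up to constant factors, in server farms with batch services and cancellable setups

Claude

*Autonomous unpublished manuscript*

## Abstract

Turning idle servers off saves energy but makes jobs wait for setups. We determine, up to universal multiplicative and additive constants, the least overhead (waiting batches plus surplus powered servers) that any control policy can achieve. The model has Poisson arrivals, exponential batch services, offered load $R\ge1$ and an unlimited server pool. Setup times have an arbitrary distribution, are drawn afresh at each launch, and can be cancelled at no cost. The answer is explicit for every batch size and every limit on the launch rate. It depends on whether the controller learns the length of a setup when the setup starts.

We then analyze a rule described by Le-Anh and Phung-Duc, which turns idle servers off at once and cancels the setup with the largest remaining time. Either this rule or a fixed pool of powered servers is optimal, up to the same kind of constants, among policies that launch setups at rate at most $R$. For a fixed exponential setup distribution and $R\to\infty$, its mean queue grows like $R^{1/3}$, with an explicit constant. Every policy that cannot see setup lengths has overhead of order at least $R^{1/2}$. This separation also holds in finite farms at any fixed load below one.

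**Keywords:** Queueing analysis; Setup times; Batch services; Optimal control; Energy consumption

## 1. Introduction

A data center that keeps spare servers running wastes energy. One that switches them off delays jobs while servers restart. Many remedies have been proposed, including delayed shutdown, limits on simultaneous setups, and batching. They are usually evaluated by solving a Markov chain for each policy and comparing the results. Such comparisons do not show how far the winner is from the best possible policy.

Our starting point is the study of Le-Anh and Phung-Duc [1]. They solve the M/M/$c$/SET–BATCH queue and its variants with delayed shutdown and dynamic batch size, and compare them by the energy–response time product (ERP). Their work raises three questions. First, they suggest combining these policies, so one may ask how much any combination can gain. Second, their simulations favor setup times with a larger coefficient of variation, so one may ask which feature of the distribution matters. Third, their model cancels the setup with the *largest remaining time* whenever one becomes superfluous. We call this rule LRS, and ask what it is worth.

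Write $R\ge1$ for the offered load, $b$ for the batch size and $G$ for the setup time distribution. Arrivals are Poisson, services are exponential with mean one, and setups are independent and free to cancel. Constant-factor statements refer to one plus the quantity concerned. Our contributions are as follows.

1. For an unlimited pool, we determine the optimal overhead over all switching, cancellation and batching policies within universal constants. This holds for every $G$, $b$, $R$ and launch budget, both with and without knowledge of setup lengths (Theorem 1).

2. For an unlimited pool and every $G$, we determine the mean queue length of LRS within universal constants (Theorem 5). With launch budget $R$, either LRS or a fixed pool is optimal within a constant factor, and a simple test says which (Corollary 7).

3. When $G(t)\sim gt^a$ near zero, we find the limit law of the LRS queue as $R\to\infty$. Its scale is $R^{a/(2a+1)}$, and no other cancellation rule improves the leading constant (Theorem 6). Theorems 5 and 6 extend to large finite farms with $R^{1/2+\varepsilon}$ spare servers if $G$ has finite moments.

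4. For an unlimited pool, making setups more variable in the convex order never costs more than a constant factor. A larger coefficient of variation can be better or worse by an unbounded factor (Section 6).

Section 2 reviews related works and Section 3 defines the model. Sections 4 and 5 treat the optimal overhead and LRS. Section 6 compares distributions and policies, and Section 7 concludes. The lemmas are proved in the appendices.

## 2. Related works

### 2.1. M/M/$c$ with setup

Exponential setups were analyzed in [4, 5, 6], and batch services were added in [1]. For general setup times that are never cancelled, Hong and Scully [8] bound the suboptimality of Gittins scheduling. These works fix the rule that turns servers on and off.

### 2.2. Deterministic setup times

The closest result on delay is due to Williams, Wang and Harchol-Balter [3], following [7]. They consider $b=1$, immediate shutdown, a constant setup time $\tau\ge100$, and $R\ge100$. They prove that the mean queue length has order $\tau\sqrt R+1/(1-\rho)$, where $\rho=R/c$. They leave open whether immediate shutdown remains optimal with many servers.

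For constant setup times, LRS is their policy. Theorem 5 extends the term $\tau\sqrt R$ to all distributions and batch sizes, although it does not cover every $c>R$ as their result does. The accumulation mechanism used in Section 5.3 is the one they identified.

### 2.3. Optimal policies

For one server, it is optimal under several criteria either to shut down immediately or never to shut down [2, 9, 10]. Gandhi et al. [2] gave evidence that such policies remain nearly ERP-optimal in farms. First-order optimality as the farm grows is known for many policies [11, 12]. It does not distinguish among them, because their overheads are all $o(R)$. We determine the order of the overhead itself.

### 2.4. Tools

Restarting a random task at a fixed cutoff $t$, and the role of the ratio $t/G(t)$, come from Luby, Sinclair and Zuckerman [13]. Our fixed pool uses square-root staffing [14]. The lower bound adapts the lead-time demand argument of inventory theory, and Lemma 8 is a representation of Lindley type. The constant for exponential setups is taken from [15].

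## 3. Model

### 3.1. Servers and policies

Jobs arrive in a Poisson process of rate $\lambda$. There are $c\le\infty$ servers, each of which is off, in setup, idle or busy. An idle server may take between $1$ and $b$ waiting jobs. It serves them together, without interruption, for an exponential time of mean one. We assume $R=\lambda/b\ge1$.

An off server may be *launched*. Each launch draws a fresh independent setup time $S\in[0,\infty)$ with distribution function $G$. At any instant a setup may be cancelled, losing its progress, and an idle server may be turned off. Initially there are no jobs, and finitely many servers are idle.

A policy takes finitely many actions in bounded time, based on the observed history and independent randomization. It may know $\lambda$, $b$ and $G$.

- An **informed** policy observes $S$ at the launch.
- A **blind** policy observes $S$ only if and when the setup finishes.

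A policy has *launch budget* $\nu\in(0,\infty)$ if the expected number of launches by time $t$ is at most $\nu t+o(t)$. Launching once per full batch corresponds to $\nu=R$.

### 3.2. Overhead

Let $bX(t)$ be the number of jobs in the system and $bF(t)$ the number in service. Let $B(t)$ count the busy servers and $K(t)$ the powered servers, that is, those that are not off. For a process $f$, put $\overline f=\limsup_{t\to\infty}t^{-1}\int_0^t\mathrm E f(s)\,ds$. The *overhead* is
$$\Omega=\overline D,\qquad D=(X-F)+(K-F).$$

In steady state $\mathrm EF=R$. If each powered server draws unit power, Little's law gives $\mathrm{ERP}=\mathrm EX\,\mathrm EK/R$, and so
$$\Omega\le \mathrm{ERP}-R\le\Omega+\Omega^2/(4R).$$
Thus $\Omega$ measures the excess ERP over an ideal farm. Charging idle or unused capacity at a fixed positive fraction of full power changes only constants.

We write $\Omega^*_{\rm I}$ and $\Omega^*_{\rm B}$ for the infimum of $\Omega$ over informed and blind policies with budget $\nu$. For policies that serve only full batches, $N=\lfloor X\rfloor$ is the number of batches present and $Q=N-B$ is the number waiting.

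Throughout, $C$ denotes a universal constant and $C_p$ a constant depending only on $p$. We write $f\asymp g$ for $g/C\le f\le Cg$, and $\|\cdot\|_p$ for the $L^p$ norm, $p\ge1$.

### 3.3. M/M/$c$/SET–BATCH/LRS

This policy serves full batches and keeps $K=\min(N,c)$. A newly formed batch launches a server if one is off. A server that finishes takes a waiting batch if there is one, and otherwise turns off. If it takes a batch and a setup becomes superfluous, the setup with the largest actual remaining time is cancelled.

LRS is informed, has budget $R$, and needs no knowledge of $\lambda$ or $G$. It satisfies
$$Q\le D\le1+2Q.\tag{1}$$

## 4. The optimal overhead

With the convention $1/0=\infty$, define
$$\omega_{\rm I}=\inf_{t>0}\Big\{\sqrt{Rt}+\frac{R}{\nu G(t)}\Big\},\qquad
\omega_{\rm B}=\inf_{t>0}\Big\{\sqrt{\frac{Rt}{G(t)}}+\frac{R}{\nu G(t)}\Big\}.\tag{2}$$

**Theorem 1.** *Let $c=\infty$. For all $R\ge1$, $b$, $\nu$ and $G$,*
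$$1+\Omega^*_{\rm I}\asymp1+\min\{\sqrt R,\omega_{\rm I}\},\qquad
1+\Omega^*_{\rm B}\asymp1+\min\{\sqrt R,\omega_{\rm B}\}.$$
*The lower bounds also hold for every finite $c$.*

In (2), $t$ is a cutoff beyond which setups are abandoned. The first term is the fluctuation of demand while a server is being obtained. The second is the backlog that arises when servers can be added only at rate $\nu G(t)$.

### 4.1. Sample-path estimates

Let $A(s,t)$ count job arrivals in $(s,t]$. Let $\Pi$ be an independent unit-rate Poisson process on $\mathbb R\times(0,\infty)$. We number the busy servers, and let a point $(t,y)$ with $y\le B(t-)$ end the service at server $\lceil y\rceil$. Put
$$\xi_\ell(s,t)=A(s,t)/b-\Pi\big((s,t]\times(0,\ell]\big).$$
Then
$$X(t)-X(s)\ge\xi_\ell(s,t)\quad\text{if }B\le\ell\text{ on }[s,t).\tag{3}$$

With full batches, the reverse inequality holds if $B\ge\ell$ on $[s,t)$. Again with full batches, ignoring the departures with $y>\ell$ gives
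$$X(t)-X(s)\le M_\ell(s,t)+\int_s^t\big(R-\min(B,\ell)\big).\tag{4}$$
Here $M_\ell(s,t)$ is the increment of a martingale with jumps of size at most one. Its predictable variation grows at rate at most $R+\ell$.

We will often use the following fact. For nonnegative random variables $\eta_i$, $\gamma>0$ and $r\ge p$,
$$\mathrm E\sup_{i\ge0}(\eta_i-i\gamma)_+^p\le\mathrm E\eta_0^p+\sum_{i\ge1}(i\gamma)^{p-r}\,\mathrm E\eta_i^r.\tag{5}$$
It follows by bounding the supremum by the sum.

**Lemma 2.** *For any policy and initial state, $\mathrm E\exp\{(R-X(t))/\sqrt R\}\le e^{3/2}$ when $t\ge\log R$.*

**Lemma 3.** *Let $M$ be a martingale with jumps of size at most one, whose predictable variation grows at rate at most $4R$. For $h\ge1/R$ and $\gamma\ge1/16$, both*
$$\sup_{t-h\le s\le v\le t}|M(s,v)|\qquad\text{and}\qquad\sup_{u\ge0}\big\{M(t-u,t)-\gamma u\sqrt{R/h}\big\}$$
*have $L^p$ norm at most $C_p\sqrt{Rh}$.*

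**Lemma 4.** *A blind policy with budget $\nu$ and overhead $\Omega$ completes setups at a long-run expected rate of at most $4R/\omega_{\rm B}+16R\Omega/\omega_{\rm B}^2$.*

The proofs are in Appendix A.

### 4.2. Lower bound

Fix a policy with $\Omega<\infty$. Departures cannot exceed arrivals, so $\overline F\le R$. We also have
$$(B-R)_+\le(B-F)+(F-R)+(R-F)_+\le D+(F-R)+(R-X)_+.$$
Lemma 2 therefore gives
$$\overline{(B-R)_+}\le\Omega+C\sqrt R.\tag{6}$$

Fix $u\in[1/R,1]$. Let $J(s)$ count the setups that are both launched and completed in $(s,s+u]$. Let $U(s)$ count the service completions in that interval caused by points with $y>R$. Since $F(s+u)\le K(s)+J(s)$,
$$\xi_R(s,s+u)-U(s)\le X(s+u)-X(s)\le D(s+u)+D(s)+J(s).$$

The variable $\xi=\xi_R(s,s+u)$ is centered. It has variance $v\ge Ru\ge1$ and fourth moment at most $3v^2+v\le4v^2$. By Hölder's inequality, $\mathrm E\xi_+=\mathrm E|\xi|/2\ge\sqrt{Ru}/4$. Moreover, $\mathrm EU(s)=\int_s^{s+u}\mathrm E(B-R)_+$. Averaging over $s$ and using (6), we obtain
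$$3\Omega\ge\tfrac14\sqrt{Ru}-Cu\sqrt R-\overline J.\tag{7}$$

Let $\omega$ be the relevant quantity in (2), and put $w=\min(\sqrt R,\omega)$. Take $u=\epsilon w^2/R$, where $\epsilon\le1/4$ is a small universal constant. We may assume $\epsilon w^2\ge1$ and $\Omega\le w$, since otherwise there is nothing to prove.

*Informed policies.* A setup of length $S$ contributes to $J(s)$ on a set of $s$ of measure at most $(u-S)_+$. Its length is independent of the decision to launch it, so $\overline J\le\nu uG(u)$. Since $\sqrt{Ru}\le\omega/2$, definition (2) gives $\nu G(u)\le2R/\omega$. Hence $\overline J\le2\epsilon w$.

*Blind policies.* Here $\overline J$ is at most $u$ times the completion rate. Lemma 4 gives $\overline J\le20\epsilon w$.

In both cases $u\sqrt R\le\epsilon w$, and (7) yields $3\Omega\ge(\sqrt\epsilon/4-C\epsilon)w$. A small $\epsilon$ gives the lower bounds. We did not use $c=\infty$.

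### 4.3. Upper bound

Both policies below serve full batches whenever a server is available.

**Fixed pool.** Keep $\ell=\lceil R+\sqrt R\rceil$ servers on. No launches are needed, and $D\le|X-\ell|+2$. If $N(t)\ge\ell$, apply (4) from the start of the current period with $N\ge\ell$. This gives
$$X(t)-\ell\le\sup_u\{M_\ell(t-u,t)-u\sqrt R\}.$$
Lemmas 2 and 3 imply $\Omega\le C\sqrt R$.

**Periodic review.** Now put $w=1+\omega$. Choose $t$ for which the relevant expression in (2) is at most $w$, and set
$$n=\lceil1/G(t)\rceil\le2\nu w/R,\qquad\delta=\kappa w^2/R.$$
Here $\kappa\ge4$ is a universal constant chosen below. If $\delta>1/8$, the fixed pool already has overhead at most a constant times $w$. So assume $\delta\le1/8$.

Idle servers turn off at once. At time $k\delta$, let $Q_k$ be the number of waiting batches, and assign $Q_k$ off servers to make up to $n$ setup attempts each. A server stops at its first attempt with $S\le t$. An informed policy cancels the other attempts immediately, and needs time at most $t\le w^2/R$. A blind policy cancels them after time $t$, and needs time at most $nt\le2w^2/R$. All attempts therefore end within the period. Each assigned server succeeds with probability at least $1-1/e\ge1/2$.

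Let $I_k\le Q_k$ be the number of successes. Let $\Delta_k$ be the largest increment $N(v)-N(s)$ with $s\le v$ in the period. The process $B$ drops only when the queue is empty. Hence, once the queue has been empty during the period, it stays at most $\Delta_k$. Until then, every success adds a busy server and none is lost. Consequently,
$$Q\le Q_k+\Delta_k\ \text{ during the period},\qquad Q_{k+1}\le Q_k-I_k+\Delta_k.$$

Apply (4) with $\ell=R$, and use $(R-B)_+\le(R-X)_++1+Q$. For large $k$, Lemmas 2 and 3 give
$$\mathrm E\Delta_k\le C\sqrt{R\delta}+\delta(\mathrm EQ_k+\mathrm E\Delta_k).$$
These expectations are finite, since the variables are bounded by arrival counts. It follows that $\mathrm E\Delta_k\le C\sqrt{R\delta}+\mathrm EQ_k/7$, and
$$\mathrm EQ_{k+1}\le\tfrac9{14}\mathrm EQ_k+C\sqrt{R\delta}.$$

Thus $\limsup_k\mathrm EQ_k\le C_1\sqrt\kappa\,w$, with $C_1$ independent of $\kappa$. The launch rate is at most $nC_1\sqrt\kappa\,w/\delta\le2C_1\nu/\sqrt\kappa$. We choose $\kappa$ so that this is at most $\nu$. Finally, $D\le1+2Q_k+\Delta_k$ during the period, so $\Omega\le Cw$. This proves Theorem 1. ∎

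## 5. Performance measures of LRS

Put $H(t)=\int_0^tG=\mathrm E(t-S)_+$. This function is convex and $H(t)\le t$. There is therefore a unique $T>0$ with
$$R\,H(T)^2=\min(T,1),$$
and $T\ge1/R$. Define
$$\Phi=\frac T{H(T)}=\sqrt R\,\max(T,\sqrt T)\ge1.$$

For finite farms we use the following condition. Its requirement on $c$ holds for large $R$ at every fixed load $R/c<1$.

**(F)** The distribution $G$ is fixed and has finite moments of all orders, and $c\ge R+R^{1/2+\varepsilon}$ for a fixed $\varepsilon\in(0,1/2)$.

**Theorem 5.** *Let $c=\infty$. For all $R\ge1$, $b$ and $G$, the stationary LRS queue satisfies*
$$1+\mathrm EQ\asymp\Phi.$$
*Under (F), the same holds for all sufficiently large $R$.*

By Little's law, the mean response time of a job is $1+(b-1)/(2\lambda)+\mathrm EQ/R$.

**Theorem 6.** *Fix $b$ and $G$, with $G(t)\sim gt^a$ as $t\downarrow0$ for some $a,g>0$. Let $R\to\infty$, with $c=\infty$ or under (F). Then $\Phi\sim((a+1)R^a/g)^{1/(2a+1)}$, and under LRS*
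$$\frac Q\Phi\ \Rightarrow\ \chi=\sup_{v\ge0}\Big\{\sqrt{1+1/b}\;W(v)-v^{a+1}\Big\},$$
*where $W$ is a standard Brownian motion. All moments converge. Every other rule for choosing which setup to cancel in Section 3.3 has $\overline Q\ge(1-o(1))\,\Phi\,\mathrm E\chi$, uniformly over rules.*

**Corollary 7.** *Let $c=\infty$ and $\nu=R$. Then*
$$\frac{1+\Omega_{\rm LRS}}{1+\Omega^*_{\rm I}}\asymp\max(1,T).$$
*Use LRS if $\sqrt R\,\mathrm E(1-S)_+\ge1$, and the fixed pool otherwise. The resulting policy has $1+\Omega\le C(1+\Omega^*_{\rm I})$.*

To connect these statements with Theorem 1, note that $1/G(T)\le\Phi$ and $1/G(T/2)\ge\Phi/2$. Considering $t\ge T/2$ and $t<T/2$ separately gives
$$\Phi/2\le\inf_{t>0}\{\sqrt R\max(t,\sqrt t)+1/G(t)\}\le2\Phi.$$
Hence, for $\nu=R$,
$$\min(\sqrt R,\omega_{\rm I})\asymp\min(\sqrt R,\Phi)=\Phi/\max(1,T).\tag{8}$$
The test in Corollary 7 is equivalent to $T\le1$. The corollary now follows from (1), (8), Theorems 1 and 5, and the bound for the fixed pool.

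### 5.1. A formula for the number of busy servers

Let $t_i$ be the time at which batch $i$ is formed. Give it a setup time $S_i$, whether or not it launches a server. Define
$$Y(s,t)=\#\{i:\ t_i>s,\ t_i+S_i\le t\},\qquad \zeta(t)=\max\{t-t_i:\ t_i\le t<t_i+S_i\},$$
with $\max\emptyset=0$. Let $Y_c(s,t)$ count those batches in $Y(s,t)$ that launch a server. Cancelled setups are included in both counts.

For every $c$ and every cancellation rule,
$$B(t)\le N(s)+Y(s,t)\qquad(s\le t).\tag{9}$$
The next lemma shows that LRS with $c=\infty$ attains this bound.

**Lemma 8.** *Suppose that $c=\infty$, or that $c>R$ and $\mathrm ES<\infty$. Then the LRS system regenerates with finite mean cycle length, and*
$$B(t)=\min_{s\le t}\{K(s)+Y_c(s,t)\}\ \ge\min_{t-\zeta(t)-1\le s\le t}K(s).$$
*In particular, for $c=\infty$,*
$$B(t)=\min_{s\le t}\{N(s)+Y(s,t)\}.\tag{10}$$

We now work with the stationary version on $\mathbb R$, in which $\mathrm EB=R$. The following three lemmas hold under either hypothesis of Lemma 8.

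**Lemma 9.** *Let $h>0$ and $m=RH(h)$.*

*(a) The variable $Y=Y(t-h,t)$ has mean $m$ and variance at most $C(1+m)$, and $\mathrm E2^Y\le e^{1+2m}$.*

*(b) If $m\ge1$, there is a variable $\Xi\ge0$ with $\mathrm Ee^{\Xi}\le C$ such that $Y(t-u,t)\ge\frac m4(u/h-1)_+-\Xi$ for all $u\ge0$.*

*(c) Given the history at a stopping time $\sigma$, the mean of $Y(\sigma,\sigma+h)$ is at most $m+G(h)$.*

**Lemma 10.** *For $h=1$ and for $h=\max(T,1)$, we have $\|(R-\min_{[s,s+h]}N)_+\|_p\le C_p\sqrt R$.*

Put $L=R+\sqrt R$. We say that a process $V\ge1$, jointly stationary with the system, *controls $B$ at scale $\theta\ge1$* if
$$B(t)\ge R-\sqrt R\,V(t)\qquad\text{and}\qquad B(t)\ge\min\Big\{L,\ \min_{[t-\theta V(t),\,t]}N\Big\}.\tag{11}$$

**Lemma 11.** *If (11) holds, then $\mathrm E(X-R)_+^p\le C_p(\theta\sqrt R)^p\,\mathrm EV^{3p+6}$.*

The proofs are in Appendix B. In Sections 5.2–5.4 we take $c=\infty$.

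### 5.2. Upper bound

Put $h=\max(T,1)$. By convexity, $RH(h)\ge\sqrt R$. Define
$$V(t)=\max\Big\{1,\ \sup_{s\le t}\Big[\frac{R-N(s)-Y(s,t)}{\sqrt R}+\frac{t-s}{8h}\Big]\Big\}.\tag{12}$$
Let $\eta_i$ be the maximum of $(R-N)_+/\sqrt R$ on $[t-(i+1)h,t-ih]$. Lemma 9(b) gives
$$V(t)\le1+\Xi+\sup_i(\eta_i-i/8)_+.$$
By Lemma 10 and (5), $\|V\|_p\le C_p$.

If $t-s\ge16hV(t)$, then (12) gives $N(s)+Y(s,t)\ge L$. Formula (10) therefore shows that $V$ controls $B$ at scale $16h$. Since $Q\le(X-R)_++\sqrt R\,V$, Lemma 11 yields
$$\|Q\|_p\le C_p\sqrt R\max(T,1).\tag{13}$$
This is the required bound when $T\ge1$.

Now let $T<1$, so that $\Phi=RH(T)=\sqrt{RT}$. Put
$$\Theta=\sup_{u>0}\frac1u\int_{t-u}^t(R-B)_+.$$
The maximal ergodic inequality [17] bounds the $L^p$ norm of such a supremum by $p/(p-1)$ times that of the stationary integrand, for $p>1$. Thus $\|\Theta\|_p\le C_p\sqrt R$. The event $\mathcal E=\{\Theta\le\Phi/(8T)\}$ therefore satisfies $\mathrm P(\mathcal E^c)\le C_pT^p$ for every $p$.

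Apply (4) with $\ell=R$, and Lemma 9(b) with interval length $T$. On $\mathcal E$, for all $u\ge0$,
$$N(t)-N(t-u)-Y(t-u,t)\le\Lambda-\frac{u\Phi}{16T},\tag{14}$$
where
$$\Lambda=1+\frac\Phi4+\Xi+\sup_{u\ge0}\Big\{M_R(t-u,t)-\frac{u\Phi}{16T}\Big\}.$$
Lemma 3 gives $\|\Lambda\|_p\le C_p\Phi$.

By (10), $Q(t)$ is the supremum of the left side of (14). Hence $Q\le\Lambda$ on $\mathcal E$. By (13) and the Cauchy–Schwarz inequality, $\mathrm E[Q^p;\mathcal E^c]\le C_p(RT)^{p/2}$. For every $T$, we conclude that
$$\|Q\|_p\le C_p\Phi.\tag{15}$$

### 5.3. Lower bound

By Theorem 1, (1) and (8), we have $1+\mathrm EQ\ge\Phi/(C\max(1,T))$. It remains to consider $T\ge T_0$, for a large universal $T_0\ge64$. We use (11) with $\theta=16T$, and put $\ell=R-\sqrt R/2$.

**Step 1: $N$ falls below $L$.** By (11),
$$0=\mathrm E(B-R)/\sqrt R\ge\mathrm P(B\ge L)-\|V\|_2\,\mathrm P(B<L)^{1/2}.$$
Thus $\mathrm P(B<L)\ge2q$ for a universal $q>0$. Choose a universal $k$ with $\mathrm P(V>k)\le q/2$, and put $z=16kT$. Let $\sigma$ be the first time in $[-z,0]$ at which $N<L$. By (11) at time $0$, this time exists with probability at least $3q/2$.

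**Step 2: $N$ falls below $\ell$.** Let $\pi$ be the probability that $N<\ell$ somewhere in $[-2z,1]$. By (11), $\mathrm P(B(-z)<\ell)\le\pi+q/2$. So, with probability at least $q-\pi$, the time $\sigma$ exists and $B(-z)\ge\ell$. This event is determined at time $\sigma$.

Given this event, $\xi_\ell(\sigma,\sigma+1)<-3\sqrt R$ with probability at least a universal $q_1>0$. Indeed, $A(0,1)/b\le R+\sqrt R$ with probability at least $1/2$, by Cantelli's inequality. An independent Poisson variable of mean $\ell\ge1/2$ exceeds $R+4\sqrt R$ with probability bounded below uniformly in $R\ge1$, by the central limit theorem for large $R$.

Suppose that both events occur and that $N\ge\ell$ on $[-z,\sigma+1]$. Whenever $B$ decreases, its new value is $N$, so $B\ge\ell$ on this interval. The reverse of (3) then gives $X(\sigma+1)<L+1-3\sqrt R<\ell$, a contradiction. Therefore $\pi\ge q_1(q-\pi)$, and $\pi\ge qq_1/2$.

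**Step 3: a queue accumulates.** Let $\sigma'$ be the first time in $[-2z,1]$ at which $N<\ell$, and put $u=T/32$. We have $RH(u)\le\sqrt R/32$ and $G(u)\le2H(T)/T\le1/32$. By Lemma 9(c), $Y(\sigma',\sigma'+u)\le\sqrt R/4$ with conditional probability at least $3/4$. On that event, (9) gives $B\le R-\sqrt R/4$ throughout $[\sigma',\sigma'+u]$.

Combine (3), (9) and Lemma 3, applied to the centered process $\xi_{R-\sqrt R/4}$. With conditional probability at least $1/2$,
$$Q(\sigma'+v)\ge\frac{v\sqrt R}4-C\sqrt{Ru}-1-\frac{\sqrt R}4\ge\frac{u\sqrt R}{16}\qquad(u/2\le v\le u),$$
provided $T_0$ is large. Integrating over $[-2z,1+u]$ and using stationarity gives
$$(2z+1+u)\,\mathrm EQ\ge\pi u^2\sqrt R/64.$$
Hence $\mathrm EQ\ge T\sqrt R/C$. This proves Theorem 5 for $c=\infty$. ∎

### 5.4. The many-server limit

Under the hypotheses of Theorem 6, $T\to0$ and $H(T)\sim gT^{a+1}/(a+1)$. This gives the stated expression for $\Phi$, which tends to infinity.

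Fix $k>0$. On $0\le v\le k$, the functional central limit theorem gives
$$\xi_R(t-vT,t)/\Phi\Rightarrow\sqrt{1+1/b}\;W(v).$$
By Lemma 9(a), $Y(t-vT,t)/\Phi\to v^{a+1}$ in probability. Monotonicity in $v$ makes this convergence uniform. Therefore
$$\Psi_k(t):=\sup_{u\le kT}\{\xi_R(t-u,t)-Y(t-u,t)\}$$
satisfies $\Psi_k/\Phi\Rightarrow\chi_k$, where $\chi_k$ is defined as $\chi$ with $v\le k$.

For $u\le kT$, the difference between $N(t)-N(t-u)$ and $\xi_R(t-u,t)$ is at most one plus the number of points of $\Pi$ in the window whose height lies between $B$ and $R$. That number has mean
$$kT\,\mathrm E|B-R|=2kT\,\mathrm E(R-B)_+\le CkT\sqrt R=o(\Phi).$$
By (14), the values $u>kT$ affect the supremum defining $Q(t)$ with probability at most $C/k+CT$. Letting $R\to\infty$ and then $k\to\infty$ proves $Q/\Phi\Rightarrow\chi$. The moments converge by (15).

Now consider any cancellation rule and any $c$. By (9), $Q(t)\ge\Psi_k(t)-1-U(t)$, where $U(t)$ counts the completions with $y>R$ in $(t-kT,t]$. Inequality (1) still holds. By (6),
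$$(1+2kT)\,\overline Q\ge\mathrm E\Psi_k-1-CkT\sqrt R.$$
Here $\Psi_k$ does not depend on the rule, and its mean tends to its stationary value as the batch phase equilibrates. Divide by $\Phi$, apply Fatou's lemma, and let $k\to\infty$. This proves the last assertion of Theorem 6. ∎

### 5.5. Finite farms

Assume (F). In this subsection, $O(\cdot)$ may depend on $G$, $\varepsilon$ and the exponents involved. We first show that (10) fails only with very small probability.

Since $\mathrm P(\zeta>x)\le R\,\mathrm E(S-x)_+$, we have $\mathrm E\zeta^r\le R\,\mathrm ES^{r+1}$. Thus $\|\zeta\|_p=O(R^\delta)$ for all $p$ and all $\delta>0$. By Lemma 8, the process
$$V'(t)=1+\zeta(t)+\max_{[t-\zeta(t)-1,\,t]}(R-N)_+/\sqrt R$$
controls $B$ at scale $1$. Define $\eta_i$ as in Section 5.2, but with intervals of length one. The last maximum is at most $\zeta+1+\sup_i(\eta_i-i)_+$. Lemma 10 and (5) give $\|V'\|_p=O(R^\delta)$.

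By Lemma 11, $\|(X-R)_+\|_p=O(R^{1/2+\delta})$ for all $p$ and $\delta$. By (4) and Lemma 3, the same bound holds for the maximum of $(X-R)_+$ over an interval of fixed length.

Fix $x$ with $H(x)=8$, and let
$$\Gamma(t)=\Big\{\max_{[t-x,t]}X<\min(c,2R),\quad Y(t-x,t)\ge2R\Big\}.$$
The preceding bound and (B.1) show that $\mathrm P(\Gamma(t)^c)=O(R^{-r})$ for every $r$.

On $\Gamma(t)$, the quantities $K(s)+Y_c(s,t)$ and $N(s)+Y(s,t)$ agree for $s\ge t-x$. For $s<t-x$, both are at least $2R>N(t)$. Hence (10) holds on $\Gamma(t)$.

The moment bounds for $V$ in (12) did not use $c=\infty$. Let $\widetilde V(t)$ equal $V(t)$ on $\Gamma(t)$ and $V'(t)$ otherwise. Then $\widetilde V$ controls $B$ at scale $16\max(T,1)$, and $\mathrm E\widetilde V^p\le C_p+o(1)$. The proof of (13) and all of Section 5.3 now apply with $\widetilde V$ in place of $V$.

The only other use of (10) was to express $Q(t)$ as a supremum. By (13) and the Cauchy–Schwarz inequality, $\Gamma(t)^c$ contributes $o(1)$ to each moment of $Q$. Thus (15) and Section 5.4 also apply. This completes the proofs of Theorems 5 and 6. ∎

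## 6. Examples and comparisons

### 6.1. Effect of the setup time distribution

Table 1 follows by minimizing in (2). By Corollary 7, LRS attains every entry in the informed column.

**Table 1.** Order of $1+\Omega^*$ for fixed $G$, with $c=\infty$, $\nu=R$ and $R\to\infty$.

| $G$ near zero | Informed | Blind |
|---|---|---|
| $G(0)>0$ | $1$ | $1$ |
| $G(t)\sim gt^a$, $0<a<1$ | $R^{a/(2a+1)}$ | $R^{a/(a+1)}$ |
| $G(t)\sim gt^a$, $a\ge1$ | $R^{a/(2a+1)}$ | $R^{1/2}$ |
| $G$ vanishes near zero | $R^{1/2}$ | $R^{1/2}$ |

Consider the four distributions compared in [1], which have a common mean. At a fixed load below one, the mean LRS queue grows like $R^{1/2}$ for deterministic setups and like $R^{9/19}$ for Erlang-9 setups. It grows like $R^{1/3}$ for exponential and hyperexponential setups. By Jensen's inequality, the hyperexponential law has the larger density at zero, and hence the smaller constant. The ranking observed in [1] therefore holds under LRS in all sufficiently large farms.

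**Corollary 12.** *Let $c=\infty$, and suppose that $\mathrm E(t-S')_+\ge\mathrm E(t-S)_+$ for all $t$. This holds if $S'$ exceeds $S$ in the convex order. Replacing $S$ by $S'$ increases $1+\Omega^*_{\rm I}$, $1+\Omega^*_{\rm B}$ and the LRS value of $1+\mathrm EQ$ by at most a universal factor.*

*Proof.* Mark the quantities for $S'$ with a tilde. Then $2t\widetilde G(2t)\ge\widetilde H(2t)\ge H(2t)\ge tG(t)$. Using $2t$ in place of $t$ in (2) gives $\widetilde\omega\le2\omega$ in both cases. Also $\widetilde T\le T$, so $\widetilde\Phi\le\Phi$. Apply Theorems 1 and 5. ∎

In particular, deterministic setups are the worst for a given mean, up to a constant factor.

The coefficient of variation gives no such ordering. For any $v>0$, there are laws of mean $m$ and coefficient of variation $v$ supported on $\{0,m(1+v^2)\}$ and on $\{m/2,m(1+2v^2)\}$. Whatever the value of $v$, the first belongs to the top row of Table 1 and the second to the bottom row.

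### 6.2. Comparison of policies

Let setups be exponential with fixed rate $\alpha$. It is known [15, Theorem 2.6] that
$$\mathrm E\sup_{v\ge0}\{W(v)-v^2/2\}=0.6955289995\ldots$$
Theorem 6 and Brownian scaling give, for $c=\infty$ or under (F),
$$\mathrm EQ_{\rm LRS}\sim0.6955\ldots\times\Big(\frac{(1+1/b)^2R}{\alpha}\Big)^{1/3}.$$

On the other hand, $G(t)\le\alpha t$. By Theorem 1, every blind policy, with any $c$ and any budget, has
$$1+\Omega\ge\sqrt{R\min(1,1/\alpha)}\,/\,C.$$
Suppose that $\alpha\le1$, so that a setup lasts at least as long as a service on average. Then no blind combination of delayed shutdown, advance launching and dynamic batches of size at most $b$ improves on the fixed pool by more than a universal factor.

The Markov chains in [1] give every surviving setup the completion rate $\alpha$. They describe blind cancellation, because selection by actual remaining time destroys the memoryless property. For M/M/$c$/SET–BATCH at a fixed load below one, the mean queue of the chain thus exceeds that of the literal cancellation rule by a factor of order at least $R^{1/6}$.

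## 7. Conclusions

For an unlimited server pool, we have determined the optimal energy-delay overhead within universal constants, for every setup distribution, batch size and launch budget. The answer is governed by the probability of short setups and by whether the controller can recognize them. With a budget of one launch per batch, the better of LRS and a fixed pool is within a constant factor of optimal.

The gains from cancellation rely on fresh independent setup times and on cancellation being free. Except in Theorem 6, we have not optimized constants. General service times, and farms with only order $\sqrt R$ spare servers, remain to be treated.

## Appendix A. Proofs of Section 4

### A.1. Proof of Lemma 2

Put $\theta=R^{-1/2}$, and define $\theta_s$ on $[0,t]$ by $1-e^{-\theta_s}=(1-e^{-\theta})e^{s-t}$. Then $d\theta_s/ds=e^{\theta_s}-1$. Let $bf_j$ be the number of jobs at the $j$th busy server. By convexity,
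$$\lambda(e^{-\theta_s/b}-1)\le R(e^{-\theta_s}-1),\qquad\sum_j(e^{\theta_sf_j}-1)\le X(e^{\theta_s}-1).$$
The drift of $e^{-\theta_sX(s)}$ is therefore at most $-R(1-e^{-\theta_s})e^{-\theta_sX(s)}$. Hence
$$\mathrm Ee^{-\theta X(t)}\le\exp\{-R(1-e^{-\theta})(1-e^{-t})\}.$$
Now use $\sqrt R-\frac12\le R(1-e^{-\theta})\le\sqrt R$ and $\sqrt R\,e^{-t}\le1$. ∎

### A.2. Proof of Lemma 3

For a martingale started at zero and $p\ge2$, the Burkholder–Rosenthal inequality [16] states that
$$\mathrm E\sup|M|^p\le C_p\big(\mathrm E\langle M\rangle^{p/2}+\mathrm E\sup|\Delta M|^p\big).$$
Since $Rh\ge1$, this gives the first bound.

Let $\eta_i$ be the oscillation of $M$ on $[t-(i+1)h,t]$, divided by $\sqrt{Rh}$. Then $\|\eta_i\|_r\le C_r\sqrt{i+1}$. The second supremum is at most $\sqrt{Rh}\,\sup_i(\eta_i-i\gamma)$. Apply (5) with $r=2p+4$. ∎

### A.3. Proof of Lemma 4

Write $\omega=\omega_{\rm B}$. For each $t>0$, one of the two terms in (2) is at least $\omega/2$. Therefore
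$$G(t)\le\max\{4Rt/\omega^2,\ 2R/(\nu\omega)\},$$
and this extends to $t=0$ by right continuity. We claim that
$$G(t)\le\frac{4R}{\nu\omega}+\frac{16R}{\omega^2}\,\mathrm E\min(S,t).\tag{A.1}$$
This is immediate if $2R/(\nu\omega)\ge1/2$. Otherwise a median $m$ of $S$ satisfies $m\ge\omega^2/(8R)$. For $t\le m$, use $\mathrm E\min(S,t)\ge t/2$. For $t>m$, use $\mathrm E\min(S,t)\ge m/2$, which makes the right side at least one.

Fix a time horizon and consider the $k$th launch. Replace its length $S_k$ by infinity, leaving all other randomness unchanged. Let $\tau_k$ be the time for which it then runs before cancellation or the horizon. Because the policy is blind, the launch time and $\tau_k$ are jointly independent of $S_k$.

In the actual system, this setup runs for time $\min(S_k,\tau_k)$ before the horizon. It finishes by then only if $S_k\le\tau_k$. Apply (A.1) conditionally at $t=\tau_k$, and sum over the launches before the horizon:
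$$\mathrm E[\text{completions}]\le\frac{4R}{\nu\omega}\,\mathrm E[\text{launches}]+\frac{16R}{\omega^2}\,\mathrm E[\text{total time in setup}].$$
The number of servers in setup is at most $D$. Divide by the horizon and let it grow. ∎

## Appendix B. Proofs of Section 5

### B.1. Proof of Lemma 8

Call the launch time plus the setup length the *ready time* of a server. Fix $t$. For $v\le t$, let $n(v)$ count the servers powered at time $v$ whose ready time is at most $t$. Then $n\le K$ and $n(t)=B(t)$.

The process $n$ increases exactly at the launches counted by $Y_c(\cdot,t)$. So $B(t)\le K(s)+Y_c(s,t)$ for all $s\le t$. Under LRS, $n$ decreases only when every powered server has ready time at most $t$, and in that case $n=K$. Equality therefore holds at the last time $s$ at which $n$ decreased, or at the empty starting state if there is no such time.

Put $s_0=t-\zeta(t)-1$. If $s<s_0$, every launch in $(s,s_0]$ is counted by $Y_c(s,t)$. Thus $K(s)+Y_c(s,t)\ge K(s_0)$, which gives the stated inequality.

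The system regenerates when it contains no jobs. Put $k=c$ if $c<\infty$, and $k=\lceil2R\rceil$ otherwise. Fix $s_1$ with $G(s_1)>0$. From any state with $N<k$, the system empties within a fixed time, and stays empty for one time unit, with probability bounded below. To see this, let just enough jobs arrive to complete one batch, and let its setup take at most $s_1$. After that time LRS keeps at least one server busy while a batch remains. It then suffices to have $k$ points of $\Pi$ of height at most one, and no further arrivals.

Suppose that the mean cycle length were infinite. Then the time-averaged probability of an empty system would tend to zero. So would that of the event $\{N<k\text{ somewhere in }[t-x,t]\}$, for each fixed $x$.

Outside this event, the formulas above give $B(t)\ge k$, provided that $Y(t-x,t)\ge k$ when $c=\infty$, or that $\zeta(t)+1\le x$ when $c<\infty$. These conditions have probability tending to one as $x\to\infty$, uniformly in $t\ge x$. The second uses $\mathrm ES<\infty$. Hence $\overline B\ge k>R$, which contradicts $\overline B=\overline F\le R$. ∎

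### B.2. Proof of Lemma 9

Let $a_j$ denote the job arrival times. In every interval, the number of batches formed differs by less than one from the number of jobs divided by $b$. Integrating this comparison against $dG$ gives
$$\Big|\sum_{t-h<t_i\le t}G(t-t_i)-\frac1b\sum_{t-h<a_j\le t}G(t-a_j)\Big|\le G(h).$$
Given the arrivals, $Y(t-h,t)$ is a sum of independent Bernoulli variables, and its mean is the first sum. The second term is a Poisson integral with mean $m$ and variance at most $m$. This proves (c) and the variance bound. The stationary mean is $m$ because batches form at rate $R$.

For $-1<z\le1$, the Poisson exponential formula and convexity give
$$\mathrm E(1+z)^Y\le\exp\Big\{1+\lambda\int_0^h(e^{zG(v)/b}-1)\,dv\Big\}\le\exp\{1+m(e^z-1)\}.$$
Taking $z=1$ completes (a). Taking $z=e^{-1}-1$ gives
$$\mathrm Ee^{-Y(t-h,t)}\le e^{1-2RH(h)/5}.\tag{B.1}$$

For (b), put $\Xi=\sup_{i\ge0}\{im/4-Y(t-ih,t)\}$. Convexity gives $RH(ih)\ge im$. By (B.1), $\mathrm Ee^\Xi\le\sum_ie^{1-3im/20}\le C$. Now take $i=\lfloor u/h\rfloor$. ∎

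### B.3. Proof of Lemma 10

Since $N>X-1$, it suffices to treat $X$.

First let $h=1$. While $X<R$ we have $B<R$, so (3) applies with $\ell=R$. Apply it from time $s$, or from the last entry of $X$ below $R$ if that is later. The maximum of $(R-X)_+$ is then at most $(R-X(s))_++1$ plus the oscillation of $\xi_R$ on $[s,s+1]$. Lemmas 2 and 3 give the result.

Now let $h=T>1$, so that $RH(h)=\sqrt R$. Fix $x\ge11$. Let $\sigma$ be the first time in $[s,s+T]$ at which $X\le R-2x\sqrt R$. By Lemmas 2 and 9(a), outside an event of probability at most $Ce^{-x/2}$,
$$X(s)>R-2x\sqrt R\qquad\text{and}\qquad Y(s,s+T)\le x\sqrt R.$$
If these inequalities hold and $\sigma$ exists, then $X(\sigma)\ge R-2x\sqrt R-1$. Also, (9) gives $B\le\ell:=R-\sqrt R$ on $[\sigma,s+T]$.

With $\theta=R^{-1/2}$, the process $e^{-\theta\xi_\ell(\sigma,\cdot)}$ is a supermartingale, because
$$\lambda(e^{-\theta/b}-1)+\ell(e^\theta-1)\le(e^\theta-1)(\ell-Re^{-\theta})\le0.$$
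So $\xi_\ell(\sigma,\cdot)$ ever reaches $-x\sqrt R$ with probability at most $e^{-x}$. By (3),
$$\mathrm P\Big(\min_{[s,s+T]}X<R-3x\sqrt R-1\Big)\le Ce^{-x/2}.$$
This gives all the moment bounds. ∎

### B.4. Proof of Lemma 11

If $N(t)<L$, then $X(t)<L+1$. Otherwise let $\sigma$ be the start of the current period with $N\ge L$. It is finite by Lemma 8, and $X(\sigma)\le L+1$. For $v\in[\sigma,t]$, (11) gives
$$(L-B(v))_+\le2\sqrt R\,V(v)\,\mathbf 1\{v-\sigma\le\theta V(v)\}.$$

Suppose that $i\theta\le t-\sigma<(i+1)\theta$, and put $s_i=t-(i+1)\theta$. The indicator can be nonzero only if $v-s_i\le2\theta V(v)$. Hence
$$\int_\sigma^t(L-B)_+\le U_i:=2\sqrt R\int_0^\infty V(s_i+y)^3\min\{1,(2\theta/y)^2\}\,dy.$$
By Minkowski's inequality and stationarity, $\|U_i\|_r\le8\theta\sqrt R\,\|V^3\|_r$.

Since $R-\min(B,L)=-\sqrt R+(L-B)_+$, inequality (4) yields
$$X(t)\le L+1+\sup_{u\ge0}\Big\{M_L(t-u,t)-\frac{u\sqrt R}2\Big\}+\sup_{i\ge0}\Big\{U_i-\frac{i\theta\sqrt R}2\Big\}.$$
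Apply Lemma 3 with $h=1$ to the first supremum, and (5) with $r=p+2$ to the second. ∎
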